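\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\sph}{\mathbf{S}^{d-1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\LS}{\mathcal{LS}^{(r)}}
\newcommand{\nT}{\widetilde{\mathcal{T}}}
\newcommand{\tE}{\mathcal{E}}
\newcommand{\oP}{\mathsf{P}}
\newcommand{\oQ}{\mathsf{Q}}
\newcommand{\oH}{\mathsf{H}}
\newcommand{\oK}{\mathsf{K}}
\newcommand{\oI}{\mathsf{I}}
\newcommand{\sq}{^{\otimes 2}}
\newcommand{\snorm}[1]{\lVert#1\rVert_\sigma}
\newcommand{\fnorm}[1]{\lVert#1\rVert_F}
\newcommand{\vnorm}[1]{\lVert#1\rVert_2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\Top}{Top}
\DeclareMathOperator{\tr}{tr}
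\DeclareMathOperator{\ptr}{Tr_2}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\vect}{Vec}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{assume}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]

\begin{document}

\begin{center}
\textbf{\Large Nearly Rank-1 Matrix Pursuit Is Tractable\\[2mm] Exactly Below Angle $\pi/4$}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{3mm}

\begin{abstract}
The two-mode higher-order SVD of Wang and Song decomposes a nearly orthogonal tensor by maximizing the spectral norm over the unit sphere of a space of matrices. Its guarantees assume that this nonconvex problem is solved globally. We ask how far the space can tilt away from a span of orthonormal Kronecker squares before global solution becomes intractable, and we show that the critical angle is $\pi/4$. At every fixed smaller angle, a randomized algorithm reaches the optimum within $\eta$ in time polynomial in the dimension and in $\log(1/\eta)$. At $\pi/4$ the problem is NP-hard. At an angle $\theta>\pi/4$, the best approximation ratio in polynomial time is $\cot\theta$, assuming the exponential time hypothesis. For tensors of any fixed order, the transition occurs when the norm of the unfolded noise passes half of the smallest weight.
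\end{abstract}

\section{Introduction}

Many tensor decomposition methods reduce to a search for rank-1 matrices in a linear space. The space is estimated from data, so it usually contains no such matrix, and the search becomes an optimization problem. A basic example arises from symmetric tensors of order $k\geq 3$ of the form
\begin{equation}\label{eq:model}
\nT=\sum_{i=1}^r\lambda_i u_i^{\otimes k}+\tE,
\end{equation}
where the factors $u_i\in\R^d$ are orthonormal, the weights $\lambda_i$ are non-zero, and $\tE$ is symmetric noise. Wang and Song \cite{WS} unfold $\nT$ into a $d^2\times d^{k-2}$ matrix and take the span $\cL=\LS$ of its top $r$ left singular vectors. They regard $\cL$ as a space of $d\times d$ matrices and solve the \emph{nearly rank-1 matrix pursuit}
\begin{equation}\label{eq:pursuit}
h(\cL)=\max\{\snorm{M}\colon M\in\cL,\ \fnorm{M}=1\}.
\end{equation}
Without noise, $\cL$ equals $\cL_0=\Span\{u_i\sq\}$, and they prove that all local maximizers are global. With noise, their error bounds concern a global maximizer, whereas their implementation uses coordinate ascent. For an arbitrary space, \eqref{eq:pursuit} is a tensor spectral norm and is NP-hard \cite{Nesterov,HL}. How large can the angle between $\cL$ and $\cL_0$ be before the easy problem turns into the hard one?

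Earlier work treats the two ends of this range. Under small perturbations, Fornasier, Vyb\'iral and Daubechies \cite{FVD} describe the local maximizers of \eqref{eq:pursuit}, and Kileel, Klock and Pereira \cite{KKP} analyze superlevel sets of an equivalent quartic objective. Ma, Shi and Steurer \cite{MSS} and Schramm and Steurer \cite{SS} estimate the factors in polynomial time when the unfolded noise is below a small constant. These results control the distance to the factors by a quantity that vanishes with the noise, and they do not locate the optimum when the perturbation is large. At the other end, for an arbitrary space promised to contain a rank-1 matrix, the methods of \cite{BKoS,JWX} need time $\exp(\widetilde O(\sqrt d))$ at constant accuracy. Faster additive approximation schemes are available for objectives of bounded Frobenius norm or rank \cite{ShiWu,BKeS,BM}, or with a suitable explicit positive decomposition \cite{BH}. The projector onto $\cL$ has rank $r$ and Frobenius norm $\sqrt r$, and comes with no such decomposition.

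In this paper we determine the complexity of the pursuit at every angle $\theta$. It can be solved to any accuracy in polynomial time when $\theta<\pi/4$, it is NP-hard when $\theta\geq\pi/4$, and its approximation threshold is $\min\{1,\cot\theta\}$ under the exponential time hypothesis. The tractable range includes all tensors that satisfy the signal-to-noise assumption of \cite{WS}, with any constant $c_0>2$. That constant was introduced to make $\LS$ well defined, and it turns out to be enough for global optimization as well.

Our algorithm starts from the random contractions of \cite{MSS,SS}, whose variance is controlled by a convex constraint. The main new step is to show that every direction whose objective value exceeds $\sin\theta$ can be projected onto a computable subspace of bounded dimension with almost no loss in its excess value. This locates a global maximizer without identifying any factor. Near the maximizer, the objective is strongly concave in all but a bounded number of directions, which yields high accuracy.

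Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:main} states the thresholds. Section~\ref{sec:alg} presents the algorithm and the lemmas behind it. The proofs are collected in Section~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $d\geq2$, $[n]=\{1,\ldots,n\}$, and $\sph$ is the unit sphere of $\R^d$. We write $\Sym_d$ for the real symmetric $d\times d$ matrices with the Frobenius inner product, and $x\sq=xx^T$. For $x,y$ in the unit ball,
\begin{equation}\label{eq:lip}
\fnorm{x\sq-y\sq}\leq2\vnorm{x-y}.
\end{equation}
Sans-serif letters denote self-adjoint operators on $\Sym_d$. The symbol $\snorm{\cdot}$ denotes the spectral norm of a matrix, an operator or a tensor. The two-mode unfolding of a tensor $\mathcal T$ is $\mathcal T_{(12)(3\ldots k)}$.

Let $\oP$ be the orthogonal projector onto a space $\cL\subset\Sym_d$. Exchanging two maxima gives
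\begin{equation}\label{eq:dual}
h(\cL)=\max_{x\in\sph}\fnorm{\oP(x\sq)}.
\end{equation}
Moreover, if $\vnorm{x}\leq1$ and $\oP(x\sq)\neq0$, then $M=\oP(x\sq)/\fnorm{\oP(x\sq)}$ is feasible in \eqref{eq:pursuit}, and
\begin{equation}\label{eq:round}
\snorm{M}\geq x^TMx=\fnorm{\oP(x\sq)}.
\end{equation}

The signal in \eqref{eq:model} is called symmetric and orthogonally decomposable (SOD). We extend the term to spaces.

\begin{defn}[Nearly-SOD Space]
An $r$-dimensional space $\cL\subset\Sym_d$ is \emph{$\theta$-SOD} if there are orthonormal vectors $u_1,\ldots,u_r$ such that the largest principal angle between $\cL$ and $\cL_0=\Span\{u_i\sq\colon i\in[r]\}$ is at most $\theta$.
\end{defn}

If $\oP_0$ projects onto $\cL_0$, the definition gives
\begin{equation}\label{eq:angle}
\snorm{\oP(\oI-\oP_0)}\leq\sin\theta,\qquad \fnorm{\oP(u_i\sq)}\geq\cos\theta\quad\text{for all }i\in[r].
\end{equation}
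An algorithm receives $\theta$ and a basis of $\cL$. It does not receive the vectors $u_i$.

\begin{defn}[Partial Trace]
For $\oQ=\sum_jq_jS_j\ip{S_j}{\cdot}$ with $S_j\in\Sym_d$, let $\ptr\oQ=\sum_jq_jS_j^2$.
\end{defn}

This matrix equals $\sum_l\oQ(B_l)B_l$ for any orthonormal basis $\{B_l\}$ of $\Sym_d$, so it does not depend on the representation. The map $\ptr$ is linear, and it preserves both the trace and the semidefinite order. We have
\[
\ptr\oI=\frac{d+1}2I,\qquad \ptr\oP_0=\sum_iu_i\sq\preceq I.
\]

\begin{rmk}
Running times count real arithmetic operations, Gaussian samples and matrix eigendecompositions. We do not carry out a rounding-error analysis. The hard instances have rational entries. By ETH we mean the randomized exponential time hypothesis: 3-SAT on $n$ variables has no bounded-error algorithm running in time $2^{o(n)}$.
\end{rmk}

\section{Tractable vs.\ Intractable Pursuit}\label{sec:main}

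\subsection{The Threshold for Spaces}

Local optimality stops being sufficient at an angle that vanishes with $r$. To see this, take $d=r+1$ and $u_i=e_i$, the $i$th canonical basis vector. Let $\cL$ be spanned by the traceless matrices in $\cL_0$ together with
\[
M_0=\frac{\cos\theta}{\sqrt r}\sum_{i=1}^re_i\sq+\sin\theta\,e_d\sq .
\]
This space is $\theta$-SOD, and every $M\in\cL$ is diagonal with $M_{dd}=\sin\theta\,\ip{M}{M_0}$. If $r^{-1/2}<\tan\theta<1$, this entry equals $\snorm{M}$ near $M_0$. Thus $M_0$ is a strict local maximizer that is not global, and its dominant eigenvector is orthogonal to every factor. Our main theorem shows that the global problem stays tractable much longer.

\begin{thm}[Complexity of the Pursuit]\label{thm:main}
Fix $\theta\in(0,\pi/2)$ and $\zeta\in(0,1)$, and consider \eqref{eq:pursuit} on $\theta$-SOD spaces $\cL\subset\Sym_d$.
\begin{enumerate}[label=(A\arabic*),leftmargin=11mm]
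\item Let $\theta<\pi/4$. Given $\eta\in(0,1/4)$, a randomized algorithm returns a feasible $M$ with $\snorm M\geq h(\cL)-\eta$ in time $(d\log(1/\eta))^{C}$, where $C=\poly(1/\cos2\theta)$.
\item Let $\theta\geq\pi/4$. It is NP-hard to compute $h(\cL)$ within $d^{-3}/100$.
\item Let $\theta\geq\pi/4$. A randomized polynomial-time algorithm returns a feasible $M$ with $\snorm M\geq(1-\zeta)\cot\theta\cdot h(\cL)$.
\item Let $\theta>\pi/4$. Under ETH, no polynomial-time algorithm achieves the ratio $(1+\zeta)\cot\theta$.
\end{enumerate}
Both algorithms succeed with probability at least $1-2^{-d}$.
\end{thm}

At the critical angle itself, (A2) and (A3) say that every fixed accuracy is attainable in polynomial time, while inverse-polynomial accuracy is NP-hard.

\subsection{The Threshold for Nearly-SOD Tensors}

Write $\lambda_{\min}=\min_i|\lambda_i|$. We say that \eqref{eq:model} has \emph{noise level} $\tau>0$ if
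\[
\snorm{\tE_{(12)(3\ldots k)}}\leq\tau\lambda_{\min}.
\]
The following form of the Davis--Kahan $\sin2\Theta$ theorem \cite{DK} converts noise levels into angles.

\begin{prop}\label{prop:angle}
At noise level $\tau<1/2$, the space $\LS$ is uniquely determined, and its largest principal angle with $\Span\{u_i\sq\}$ is at most $\frac12\arcsin(2\tau)<\pi/4$.
\end{prop}

\begin{thm}[Critical Noise Level]\label{thm:tensor}
Fix $k\geq3$, a noise level $\tau$, and $\zeta>0$. Let $\nT$ and $r$ be given.
\begin{enumerate}[label=(B\arabic*),leftmargin=11mm]
\item If $\tau<1/2$, the pursuit on $\LS$ can be solved within $\eta$ in time $\poly(d,\log(1/\eta))$.
\item If $\tau>1/2$, computing $h(\LS)$ to inverse-polynomial accuracy is NP-hard, even when all $\lambda_i=1$ and $\LS$ is uniquely determined.
\item If $\tau<1/2$, one can compute in polynomial time a list $\mathcal X\subset\sph$ such that
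\[
\min_{i\in[r]}\max_{x\in\mathcal X}|\ip x{u_i}|\geq(1-4\tau^2)^{1/8}-\zeta,\qquad
\min_{x\in\mathcal X}\max_{i\in[r]}|\ip x{u_i}|\geq(1-4\tau^2)^{1/2}-\zeta .
\]
\end{enumerate}
Both algorithms succeed with probability at least $1-2^{-d}$.
\end{thm}

Part (B3) says that every factor is represented in the list and that every member of the list is correlated with a factor. It uses no deflation and places no bound on $\max_i|\lambda_i|/\lambda_{\min}$. The list may contain more than $r$ vectors.

\begin{rmk}
Assumption~4.1 of \cite{WS} reads $\snorm\tE\leq\lambda_{\min}/[c_0d^{(k-2)/2}]$ with $c_0>2$. Since $\snorm{\tE_{(12)(3\ldots k)}}\leq d^{(k-2)/2}\snorm\tE$ \cite{WDFS}, it implies noise level $1/c_0<1/2$, so (B1) and (B3) apply. The sharpness in (B2) refers to the unfolded norm. We do not claim that the assumption is sharp in terms of $\snorm\tE$.
\end{rmk}

\section{Global Pursuit via Semidefinite Majorants}\label{sec:alg}

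All of our algorithms are instances of one method for quartic forms. Given an operator $\oH$ and a number $b\in[0,1]$, put
\[
f(x)=\ip{x\sq}{\oH(x\sq)},\qquad f^*=\max_{x\in\sph}f(x),\qquad g(x)=f(x)-b\vnorm x^4 .
\]
We call $g$ the \emph{excess}. By \eqref{eq:dual}, the pursuit is the case $\oH=\oP$, where $f^*=h(\cL)^2$.

\begin{defn}[Majorant]
An operator $\oQ$ is a \emph{$(b,\kappa)$-majorant} of $\oH$ if
\[
\oH\preceq b\oI+\oQ,\qquad 0\preceq\oQ\preceq\kappa\oI,\qquad \ptr\oQ\preceq\kappa I .
\]
\end{defn}

\begin{assume}\label{assume}
We are given $\oH$ with $\snorm\oH\leq1$, and numbers $b\in[0,1]$, $\kappa_0\geq1$ and $\gamma\in(0,1]$, such that $\oH$ has a $(b,\kappa_0)$-majorant and $f^*\geq b+\gamma$.
\end{assume}

\begin{lem}[Existence of a Majorant]\label{lem:majorant}
If $\cL$ is $\theta$-SOD and $b>\sin^2\theta$, then $\oP$ has a $(b,\kappa_0)$-majorant with $\kappa_0=b/(b-\sin^2\theta)$.
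\end{lem}

By \eqref{eq:angle}, $f^*\geq\cos^2\theta$. Assumption~\ref{assume} therefore holds whenever $b$ fits strictly between $\sin^2\theta$ and $\cos^2\theta$. This is the source of the angle $\pi/4$.

\subsection{Algorithm}

Fix a tolerance $\epsilon\in(0,1)$ and set
\[
\kappa=2\kappa_0,\qquad t=\frac{2\kappa}\epsilon\sqrt{2\log(2d)},\qquad\delta=\frac\epsilon{6\kappa},\qquad\ell=\lceil\delta^{-2}\rceil .
\]
For $N\in\Sym_d$, let $\Top(N)$ be the span of the eigenvectors whose eigenvalues exceed $2\epsilon$ in absolute value. For a subspace $V\subset\R^d$, let $\mathcal N(V)$ be a $\delta$-net of its unit ball, taken from a cubic grid inside that ball. Algorithm~\ref{alg} has four parts.

\begin{algorithm}[ht]
\caption{Global Pursuit}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $\oH,b,\kappa_0,\gamma$ as in Assumption~\ref{assume}, tolerance $\epsilon$, accuracy $\eta$.
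\Statex \textbf{Output:} a unit vector $\widehat x$.
\State Find a $(b,\kappa)$-majorant $\oQ$ of $\oH$, and set $\oK=2\oH-\oQ$ and $\mathcal W=\emptyset$;
\For{$\lceil4d\,e^{t^2/2}\rceil$ independent trials}
\State Draw a standard Gaussian element $G$ of $\Sym_d$ and set $V_0=\Top(\oQ(G)/t)$;
\State Skip the trial if $\dim V_0>\kappa^2/\epsilon^2$;
\State Enumerate all $(w_0,\ldots,w_{\ell-1})$ with $w_j\in\mathcal N(V_j)$, where $V_{j+1}=V_j+\Top(\oK(w_j\sq))$;
\State Add every vector $w_j$ so obtained to $\mathcal W$;
\EndFor
\State Refine each $w\in\mathcal W$ as in Lemma~\ref{lem:refine}, and return the result with the largest value of $f$.
\end{algorithmic}
\end{algorithm}

\medskip
{\bf Majorization}. The set of SOD spaces is not convex, but the set of majorants is. Line 1 is a semidefinite feasibility problem, and any solution can stand in for the unknown $\oP_0$.

\medskip
{\bf Random Contraction}. The partial trace bounds the variance of $\oQ(G)$. Consequently, for any fixed unit vector $x$, the matrix $\oQ(G)/t$ approximates $\oQ(x\sq)$ in spectral norm with inverse-polynomial probability. This use of a rare Gaussian event follows \cite{MSS,SS}.

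\medskip
{\bf Subspace Growth}. The space $V_0$ may capture only part of $x$. Line 5 guesses that part and adds the directions with which it interacts. As in the energy-increment argument of Frieze and Kannan \cite{FK}, the captured part can grow appreciably only a bounded number of times.

\medskip
{\bf Refinement}. Near a maximizer we eliminate the strongly concave directions by a Lyapunov--Schmidt reduction. What remains is an analytic function of boundedly many variables, which we interpolate and maximize. A refinement is abandoned if it meets an undefined operation or exceeds the time bound of Lemma~\ref{lem:refine}. If all are abandoned, we return an arbitrary unit vector. The running time is thus bounded even when $f^*<b+\gamma$.

\subsection{Theoretical Analysis}

The first lemma applies to every unit vector, whether or not it is a maximizer.

\begin{lem}[Preservation of the Excess]\label{lem:list}
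Under Assumption~\ref{assume}, lines 1--7 run in time $d^{\poly(\kappa/\epsilon)}$. For each fixed $x\in\sph$, with probability at least $1-4^{-d}$, there are a vector $w\in\mathcal W$ and an orthogonal projection $v$ of $x$ onto some subspace such that
\[
\vnorm{w-v}\leq\epsilon\qquad\text{and}\qquad g(v)\geq g(x)-13\epsilon .
\]
\end{lem}

If $x$ is a global maximizer, homogeneity gives $g(v)\leq\vnorm v^4g(x)$. The lemma then forces $v$ to have almost unit length, and hence to be close to $x$. For the local analysis we use the scale-invariant objective $F(z)=f(z)/(z^Tz)^2$.

\begin{lem}[Few Flat Directions]\label{lem:hessian}
Under Assumption~\ref{assume}, let $x\in\sph$ satisfy $f(x)=f^*$. Then $\nabla^2F(x)$ has at most $q_0=1+144\kappa^2/\gamma^2$ eigenvalues greater than $-3\gamma$.
\end{lem}

\begin{lem}[Refinement]\label{lem:refine}
There is an absolute constant $c_1\in(0,1)$ with the following property. Under Assumption~\ref{assume}, suppose $w$ lies within $\rho=c_1\gamma^2/\kappa$ of a maximizer of $f$ on $\sph$. Then a unit vector $\widehat x$ with $f(\widehat x)\geq f^*-\eta$ can be computed from $w$ in time $(d\log(1/\eta))^{\poly(\kappa/\gamma)}$.
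\end{lem}

The maximizer need not be isolated or nondegenerate. Together these lemmas give the main result of the section.

\begin{thm}\label{thm:quartic}
Under Assumption~\ref{assume}, Algorithm~\ref{alg} with $\epsilon=\gamma\rho^2/25$ and $\eta\in(0,1/4)$ runs in time $(d\log(1/\eta))^{\poly(\kappa/\gamma)}$. With probability at least $1-4^{-d}$, its output satisfies $f(\widehat x)\geq f^*-\eta$.
\end{thm}

\begin{rmk}
Orthogonality is not essential in (A1). Suppose the $u_i$ are unit vectors with $\sum_iu_i\sq\preceq\beta I$, and the Gram matrix of $\{u_i\sq\}$ is at least $\alpha I$. Then $\oP_0\preceq\alpha^{-1}\sum_iu_i\sq\ip{u_i\sq}{\cdot}$, so $\ptr\oP_0\preceq(\beta/\alpha)I$. Lemma~\ref{lem:majorant} holds with $\kappa_0$ multiplied by $\beta/\alpha$. Hence (A1) extends, with the same angle, to all families with bounded $\beta/\alpha$, including overcomplete ones.
\end{rmk}

\section{Proofs}\label{sec:proofs}

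\subsection{Auxiliary Theorems}

\begin{thm}[Matrix Gaussian Series \cite{Tropp}]\label{thm:tropp}
If $B_j\in\Sym_d$ and the $\xi_j$ are independent standard Gaussians, then $\mathbb E\snorm{\sum_j\xi_jB_j}\leq(2\snorm{\sum_jB_j^2}\log(2d))^{1/2}$.
\end{thm}

\begin{thm}[Renegar \cite{Renegar}]\label{thm:renegar}
Whether $m\geq2$ polynomial inequalities of degree at most $D$ in $q$ variables have a common real solution can be decided in $(mD)^{O(q)}$ arithmetic operations.
\end{thm}

\begin{thm}[Motzkin and Straus \cite{MS}]\label{thm:ms}
For a graph on $[n]$ with edge set $E$ and clique number $\omega$, the maximum of $2\sum_{\{i,j\}\in E}y_i^2y_j^2$ over unit vectors $y$ is $1-1/\omega$.
\end{thm}

\begin{thm}[Harrow and Montanaro \cite{HM}]\label{thm:hm}
Fix $s>0$ and assume ETH. No polynomial-time algorithm, given a subspace $W\subset\C^n\otimes\C^n$ with projector $P_W$, distinguishes the following cases:
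\begin{enumerate}[label=(\roman*)]
\item $W$ contains a non-zero vector $a\otimes a'$;
\item $\vnorm{P_W(a\otimes a')}^2\leq s$ for all unit vectors $a,a'$.
\end{enumerate}
\end{thm}

Theorem~\ref{thm:hm} is the subspace form of their two-prover protocol for 3-SAT with perfect completeness and soundness $s$. One takes $W$ to be the eigenspace of the accepting operator for the eigenvalue $1$.

\subsection{Proof of Lemma~\ref{lem:majorant}}

\begin{proof}
By \eqref{eq:angle}, $\fnorm{\oP X}\leq\fnorm{\oP_0X}+\sin\theta\fnorm X$ for all $X\in\Sym_d$. Since $1/\kappa_0+\sin^2\theta/b=1$, the Cauchy--Schwarz inequality gives
\[
\fnorm{\oP X}^2\leq\kappa_0\fnorm{\oP_0X}^2+b\fnorm X^2 .
\]
Thus $\oP\preceq b\oI+\kappa_0\oP_0$. As $\ptr\oP_0\preceq I$, the operator $\kappa_0\oP_0$ is a $(b,\kappa_0)$-majorant.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:list} (Preservation of the Excess)}

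\begin{lem}\label{lem:top}
Let $N,Y\in\Sym_d$ satisfy $\snorm{N-Y}\leq\epsilon$. Then $\dim\Top(N)\leq\fnorm Y^2/\epsilon^2$. If $v$ is the projection of $x\in\sph$ onto a subspace containing $\Top(N)$, then $|\ip Y{x\sq-v\sq}|\leq6\epsilon$.
\end{lem}

\begin{proof}
By Weyl's inequality, $Y$ has at least $\dim\Top(N)$ singular values above $\epsilon$, which proves the first claim. The vector $x-v$ is orthogonal to $\Top(N)$ and has length at most 1, so $\vnorm{Y(x-v)}\leq3\epsilon$. The second claim follows from $\ip Y{x\sq-v\sq}=(x+v)^TY(x-v)$.
\end{proof}

The next lemma uses the Gaussian shift argument from the dual Sudakov inequality \cite{LT}.

\begin{lem}\label{lem:gauss}
Let $\oQ$ be a $(b,\kappa)$-majorant and let $x\in\sph$. Then
\[
\Pr\big[\snorm{\oQ(G)/t-\oQ(x\sq)}\leq\epsilon\big]\geq\tfrac12e^{-t^2/2}=\tfrac12(2d)^{-4\kappa^2/\epsilon^2}.
\]
\end{lem}

\begin{proof}
Let $\oQ=\sum_jq_jS_j\ip{S_j}\cdot$ be a spectral decomposition. Then $\oQ(G)=\sum_j\ip{S_j}Gq_jS_j$ is a Gaussian series, and $\sum_jq_j^2S_j^2\preceq\kappa\ptr\oQ\preceq\kappa^2I$. Theorem~\ref{thm:tropp} gives $\mathbb E\snorm{\oQ(G)}\leq\epsilon t/2$. By Markov's inequality, the set $\Omega=\{Y\colon\snorm{\oQ(Y)}\leq\epsilon t\}$ has Gaussian measure at least $1/2$. Since $\Omega=-\Omega$,
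\[
\Pr[G-tx\sq\in\Omega]=e^{-t^2/2}\,\mathbb E\big[\mathbf 1_\Omega(G)\cosh(t\ip G{x\sq})\big]\geq\tfrac12e^{-t^2/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:list}]
We first bound the running time. If $\oQ_0$ is a $(b,\kappa_0)$-majorant, then every $\oQ$ with $\oQ_0\preceq\oQ\preceq\oQ_0+\oI/d$ is a $(b,\kappa)$-majorant. The feasible set in line 1 is therefore a bounded convex set containing a ball of radius $1/(2d)$. Eigendecompositions provide separating hyperplanes, so the ellipsoid method \cite{GLS} finds a feasible point in polynomial time.

Next, $\snorm\oK\leq3\kappa$. By Lemma~\ref{lem:top} with $N=Y$, each step in line 5 adds at most $9\kappa^2/\epsilon^2$ dimensions. All the spaces $V_j$ thus have dimension $O(\kappa^4/\epsilon^4)$, and each trial enumerates $\exp(\poly(\kappa/\epsilon))$ sequences. The number of trials is $d^{O(\kappa^2/\epsilon^2)}$.

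Now fix $x$. By Lemma~\ref{lem:gauss}, except with probability $e^{-2d}\leq4^{-d}$, some trial satisfies $\snorm{\oQ(G)/t-\oQ(x\sq)}\leq\epsilon$. By Lemma~\ref{lem:top}, this trial is not skipped. Within it, follow a sequence in which each $w_j$ lies within $\delta$ of the projection $v_j$ of $x$ onto $V_j$. The increments $v_{j+1}-v_j$ are mutually orthogonal, and their squared lengths sum to at most 1. Hence some $j<\ell$ satisfies $\vnorm{v_{j+1}-v_j}\leq\delta$. Put $v=v_j$, $w=w_j$ and $\Delta=x\sq-v\sq$.

Since $V_j\supset V_0$, Lemma~\ref{lem:top} gives
\begin{equation}\label{eq:first}
|\ip{\oQ(x\sq)}\Delta|\leq6\epsilon .
\end{equation}
By \eqref{eq:lip}, $\snorm{\oK(w\sq)-\oK(v\sq)}\leq6\kappa\delta=\epsilon$. Since $V_{j+1}\supset\Top(\oK(w\sq))$, Lemma~\ref{lem:top} and \eqref{eq:lip} give
\begin{equation}\label{eq:second}
|\ip{\oK(v\sq)}\Delta|\leq|\ip{\oK(v\sq)}{x\sq-v_{j+1}\sq}|+3\kappa\fnorm{v_{j+1}\sq-v\sq}\leq7\epsilon .
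\end{equation}
Finally, $\ip xv=\vnorm v^2$ implies $\fnorm\Delta^2=1-\vnorm v^4$. Applying $\oH\preceq b\oI+\oQ$ to $\Delta$, we obtain
\begin{align*}
f(x)&=f(v)+2\ip{\oH(v\sq)}\Delta+\ip\Delta{\oH\Delta}\\
&\leq f(v)+2\ip{\oH(v\sq)}\Delta+b\fnorm\Delta^2+\ip{\oQ(x\sq)-\oQ(v\sq)}\Delta\\
&=f(v)+b(1-\vnorm v^4)+\ip{\oQ(x\sq)}\Delta+\ip{\oK(v\sq)}\Delta .
\end{align*}
By \eqref{eq:first} and \eqref{eq:second}, this says that $g(x)\leq g(v)+13\epsilon$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hessian}}

\begin{proof}
Let $y\perp x$ and $\Xi=xy^T+yx^T$, so that $\fnorm\Xi^2=2\vnorm y^2$. Expanding $F(x+y)$ to second order gives
\[
\tfrac12y^T\nabla^2F(x)y=2y^T\oH(x\sq)y+\ip\Xi{\oH\Xi}-2f^*\vnorm y^2 .
\]
Let $\oQ=\sum_jq_jS_j\ip{S_j}\cdot$ be the spectral decomposition of a $(b,\kappa)$-majorant, and define $Z=\sum_jq_jS_jxx^TS_j$. Then $\ip\Xi{\oH\Xi}\leq2b\vnorm y^2+4y^TZy$. Moreover $Z\succeq0$, so $\fnorm Z\leq\tr Z=x^T(\ptr\oQ)x\leq\kappa$. Using $f^*\geq b+\gamma$, we get
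\[
y^T\nabla^2F(x)y\leq-4\gamma\vnorm y^2+y^TYy,\qquad\text{where }Y=4\oH(x\sq)+8Z .
\]
Since $\fnorm Y\leq12\kappa$, at most $144\kappa^2/\gamma^2$ eigenvalues of $Y$ exceed $\gamma$. On the orthogonal complement of $x$ and the corresponding eigenvectors, the Hessian form is at most $-3\gamma\vnorm y^2$. The Courant--Fischer theorem completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:refine} (Refinement)}

\begin{proof}
Let $x\in\sph$ be a maximizer with $\vnorm{w-x}\leq\rho$. It maximizes $F$ on $\R^d\setminus\{0\}$, so $\nabla F(x)=0$.

\emph{Step 1: derivative bounds.} Regard $F$ as a rational function on $\C^d$. If $\vnorm{z-x}\leq1/4$, then $|z^Tz|\geq7/16$ and $|f(z)|\leq\vnorm z^4\leq(5/4)^4$, so $|F(z)|\leq13$. Apply Cauchy's estimate along at most three unit directions, with radius $1/24$ in each. It shows that $F$, $\nabla F$ and $\nabla^2F$ are $C_0$-Lipschitz on the complex ball $\vnorm{z-x}\leq1/8$, where $C_0=13\cdot24^3$ and Hessians are measured in spectral norm. Set
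\[
R=\frac\gamma{32C_0},\qquad a=\frac R{4\sqrt{q_0}},\qquad c_1=\frac1{32C_0^2}.
\]
Since $\sqrt{q_0}\leq13\kappa/\gamma$, we have $\rho\leq\min\{a,\gamma R/C_0\}$. In particular, $C_0\rho\leq\gamma$ and $\rho+2R\leq1/8$.

\emph{Step 2: reduction to few variables.} Let $A=\nabla^2F(w)$, and let $U$ be the span of its eigenvectors with eigenvalues greater than $-2\gamma$. Since $\snorm{A-\nabla^2F(x)}\leq\gamma$, Lemma~\ref{lem:hessian} gives $q=\dim U\leq q_0$. Let $B$ vanish on $U$ and invert $A$ on $U^\perp$, so that $\snorm B\leq1/(2\gamma)$. For complex $e$ with $\vnorm e\leq2R$, define
\[
\Psi(e)=-B\,[\nabla F(w+e)-Ae].
\]
The derivative of $\Psi$ has norm at most $2RC_0/(2\gamma)=1/32$, and $\vnorm{\Psi(0)}\leq C_0\rho/(2\gamma)\leq R/2$.

Take $s$ in the complexification of $U$ with $\vnorm s<R$. The map $y\mapsto\Psi(s+y)$ is then a contraction of the closed ball of radius $R$ in the complexification of $U^\perp$. Its iterates from $0$ converge to the unique fixed point $y(s)$, geometrically and uniformly in $s$. Hence $y(s)$ is holomorphic, $1/31$-Lipschitz, and real for real $s$. The function
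\[
\phi(s)=F(w+s+y(s))
\]
is holomorphic, $2C_0$-Lipschitz and bounded in modulus by 13. For real $s$, we have $\phi(s)\leq f^*$.

Write $x-w=s^*+y^*$ with $s^*\in U$ and $y^*\in U^\perp$. Then $\Psi(s^*+y^*)=BA(s^*+y^*)=y^*$. Thus $y^*=y(s^*)$ and $\phi(s^*)=f^*$. Identify $U$ with $\R^q$ through an orthonormal basis. As $\vnorm{s^*}\leq a$, we conclude that
\[
f^*=\max_{s\in[-a,a]^q}\phi(s).
\]

\emph{Step 3: interpolation.} The closed polydisc of radius $2a$ lies in the domain of $\phi$. The Taylor coefficient of $s^\beta$ therefore has modulus at most $13(2a)^{-|\beta|}$. Let $p$ be the polynomial of degree less than $D$ in each variable that interpolates $\phi$ at the $D^q$ points with $s_1^D=\cdots=s_q^D=a^D$. Interpolation replaces $(s/a)^\beta$ by $(s/a)^{\beta\bmod D}$. On $[-a,a]^q$, it follows that
\[
|\phi-p|\leq26\sum_{\beta\colon\max_i\beta_i\geq D}2^{-|\beta|}\leq26\,q\,2^{q-D}.
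\]
Choose $D=O(q+\log(1/\eta))$ so that this is at most $\eta/10$. Compute each interpolation value within $\eta/(10D^q)$ by iterating the contraction. The coefficients of $p$ in the variables $s/a$ are averages of these values multiplied by roots of unity, so they are obtained with the same accuracy. Taking real parts gives a real polynomial $\widetilde p$ with $|\widetilde p-\phi|\leq\eta/5$ on the cube.

\emph{Step 4: maximization.} Use Theorem~\ref{thm:renegar} to bisect first on the value of $\widetilde p$ and then on each coordinate. This gives a point $\widehat s$ of the cube within $\eta/(10C_0)$ of a point of the cube where $\widetilde p$ is within $\eta/5$ of its maximum. Therefore $\phi(\widehat s)\geq f^*-4\eta/5$. Compute $y(\widehat s)$ within $\eta/(5C_0)$ and normalize the resulting approximation of $w+\widehat s+y(\widehat s)$. This unit vector has value at least $f^*-\eta$. The total cost is $\poly(d)\,(q_0D)^{O(q_0)}$.
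\end{proof}

\subsection{Proof of Theorem~\ref{thm:quartic}}

\begin{proof}
Apply Lemma~\ref{lem:list} to a maximizer $x$, for which $g(x)\geq\gamma$. Since $x$ also maximizes the quartic form $g$ on the sphere,
\[
g(x)-13\epsilon\leq g(v)\leq\vnorm v^4g(x).
\]
Hence $\vnorm{x-v}^2=1-\vnorm v^2\leq1-\vnorm v^4\leq13\epsilon/\gamma$, and $\vnorm{x-w}\leq\sqrt{13}\,\rho/5+\epsilon\leq\rho$. Lemma~\ref{lem:refine} applies to this $w$. The time bound follows from the two lemmas, because $\kappa/\epsilon=\poly(\kappa/\gamma)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of (A1)]
By Lemma~\ref{lem:majorant} and \eqref{eq:angle}, Assumption~\ref{assume} holds with
\begin{equation}\label{eq:params}
\oH=\oP,\qquad b=\tfrac12,\qquad\kappa_0=1/\cos2\theta,\qquad\gamma=\tfrac12\cos2\theta .
\end{equation}
Theorem~\ref{thm:quartic} with accuracy $\eta^2$ gives $\fnorm{\oP(\widehat x\sq)}\geq h(\cL)-\eta$. Now use \eqref{eq:round}.
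\end{proof}

\begin{proof}[Proof of (A2)]
It suffices to treat $\theta=\pi/4$. As in \cite{Nesterov,HL}, we encode the clique number through Theorem~\ref{thm:ms}. Here we must also couple the graph to one factor, so that it affects the optimum at this angle.

Take a graph on $[n]$ with edge set $E$ and clique number $\omega$. After adding isolated vertices, we may assume that $\beta=n^{-1/2}$ is rational. Let $E^+$ consist of $E$ and the pairs $\{0,i\}$ for $i\in[n]$. Work in a space with orthonormal basis $e_0,\ldots,e_n$ and $z_{ij}$, $\{i,j\}\in E^+$. Let $\cL$ be spanned by
\[
e_0\sq+\beta\sum_{i=1}^ne_i\sq\qquad\text{and}\qquad z_{ij}\sq+\frac{e_ie_j^T+e_je_i^T}{\sqrt2},\quad\{i,j\}\in E^+ .
\]
These matrices have disjoint supports and norm $\sqrt2$. All principal angles between $\cL$ and $\Span\{e_0\sq,z_{ij}\sq\}$ equal $\pi/4$.

Every matrix in $\cL$ has two diagonal blocks, one on the $z$-coordinates and one on the $e$-coordinates. For feasible matrices, the first block has spectral norm at most $1/\sqrt2$. For the second, take a unit vector $x=(x_0,y)$ in the $e$-coordinates and put $s=\vnorm y^2$. Then
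\[
2\fnorm{\oP(x\sq)}^2=(1-s+\beta s)^2+2s(1-s)+2\sum_{\{i,j\}\in E}y_i^2y_j^2 .
\]
By Theorem~\ref{thm:ms}, the maximum for fixed $s$ is $1+2\beta s-(2\beta-\beta^2+1/\omega)s^2$. The vertex of this parabola lies in $[0,1]$, so
\[
2h(\cL)^2=1+\frac{\beta^2}{2\beta-\beta^2+1/\omega}.
\]
The denominator is at most 2, and $h(\cL)\leq1$. Distinct values of $\omega\in[n]$ therefore give values of $h(\cL)$ that differ by at least $1/(16n^3)$.

To make the input rational, decrease the coefficient $1/\sqrt2$ to a rational number by at most $1/(200n^3)$. The space remains $\pi/4$-SOD. Its projector, and hence $h(\cL)$, changes by at most $1/(100n^3)$. Since $d\geq n$, an estimate within $d^{-3}/100$ determines $\omega$.
\end{proof}

\begin{proof}[Proof of (A3)]
Decrease $\zeta$ if necessary so that $(1+2\zeta)\sin^2\theta\leq1$. We run Algorithm~\ref{alg} twice and keep the better feasible matrix.

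The first run uses $\oH=\oP$, $b=(1+\zeta)\sin^2\theta$, $\kappa_0=1+1/\zeta$ and $\gamma=\zeta/2$. If $h(\cL)\geq(1+\zeta)\sin\theta$, then Assumption~\ref{assume} holds by Lemma~\ref{lem:majorant}. With a small constant $\eta$, this run reaches $(1-\zeta)h(\cL)$, which is enough because $\cot\theta\leq1$.

If $h(\cL)<(1+\zeta)\sin\theta$, it is enough to reach $(1-\zeta^2)\cos\theta$. For this we truncate the partial trace, in the spirit of \cite{SS}. Let $\kappa_0=16/(\zeta^4\cos^2\theta)$, and let $\Pi$ project onto the eigenvectors of $\ptr\oP$ with eigenvalues at most $\kappa_0$. Since $\ptr\oP$ is positive semidefinite with trace $r$, some factor satisfies $u_i^T(\ptr\oP)u_i\leq1$. For this factor, $\vnorm{u_i-\Pi u_i}\leq\kappa_0^{-1/2}$. By \eqref{eq:lip} and \eqref{eq:angle},
\[
\fnorm{\oP((\Pi u_i)\sq)}\geq(1-\zeta^2/2)\cos\theta .
\]
Let $\{A_j\}$ be an orthonormal basis of $\cL$, and put $\oH=\sum_j\Pi A_j\Pi\,\ip{\Pi A_j\Pi}\cdot$. Then $0\preceq\oH\preceq\oI$, $f(x)=\fnorm{\oP((\Pi x)\sq)}^2$, and
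\[
\ptr\oH=\sum_j(\Pi A_j\Pi)^2\preceq\Pi(\ptr\oP)\Pi\preceq\kappa_0I .
\]
So $\oH$ is its own $(0,\kappa_0)$-majorant, and Assumption~\ref{assume} holds with $\gamma=\frac14\cos^2\theta$. The second run uses these parameters and $\eta=\frac14\zeta^4\cos^2\theta$. Applying \eqref{eq:round} to $\Pi\widehat x$ gives the required matrix.
\end{proof}

\begin{proof}[Proof of (A4)]
We first transfer Theorem~\ref{thm:hm} to real symmetric matrices, using the product test of \cite{HM}. Fix $s=\frac12\cot^2\theta$ and an integer $m$ with $2^{-m}\leq s$, and let $W$ be an instance.

Let $\mathcal H$ be the real Euclidean space of Hermitian $n\times n$ matrices. Then $\mathcal H\otimes\mathcal H$ is the space of Hermitian operators on $\C^n\otimes\C^n$. Let $W'$ be the range of its orthogonal projector $P'\colon Z\mapsto P_WZP_W$. In case (i), $W'$ contains the product vector $aa^*\otimes a'a'^*$. In case (ii), all unit $X,Y\in\mathcal H$ satisfy
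\begin{equation}\label{eq:real}
\fnorm{P'(X\otimes Y)}^2\leq\tr[P_W(X^2\otimes Y^2)]\leq s,
\end{equation}
because $X^2$ and $Y^2$ are positive semidefinite with trace 1.

For a real Euclidean space $V$, write $\Sym(V)$ for the span of $\{z\sq\colon z\in V\}$. Inside $\Sym(\mathcal H^{\otimes2m})$, define
\[
\cL_1=\Sym(\mathcal H)^{\otimes2m}\cap\Sym(W'^{\otimes m}),
\]
with $h(\cL_1)=0$ if this space is trivial. In case (i), $W'^{\otimes m}$ contains a unit vector $z$ that is a product over all $2m$ modes. Then $z\sq\in\cL_1$ and $h(\cL_1)=1$.

In case (ii), it suffices in \eqref{eq:dual} to consider unit vectors $z\in W'^{\otimes m}$. For $J\subset[2m]$, let $z_J$ be the unfolding of $z$ whose rows are indexed by the modes in $J$. The projector onto $\Sym(\mathcal H)^{\otimes2m}$ is the average over $J$ of the maps that transpose the modes in $J$. Hence the squared norm of the projection of $z\sq$ onto $\cL_1$ is at most
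\[
2^{-2m}\sum_J\tr[(z_Jz_J^T)^2]\leq2^{-2m}\sum_J\snorm{z_J}^2 .
\]
Suppose $J$ contains exactly one of the modes $2j-1$ and $2j$. Let $p$ and $p'$ be unit vectors on the modes in $J$ and in its complement. The vector $z$ is fixed by $P'$ acting on modes $2j-1$ and $2j$. Thus $\ip z{p\otimes p'}^2\leq\tr[P'(\varrho\otimes\varrho')]$, where $\varrho$ and $\varrho'$ are the reduced matrices of $p\otimes p'$ on those two modes. Both are positive semidefinite with trace 1, so \eqref{eq:real} gives $\snorm{z_J}^2\leq s$. Only a fraction $2^{-m}$ of the sets $J$ split no such pair. It follows that $h(\cL_1)^2\leq2s=\cot^2\theta$.

A trivial $\cL_1$ identifies case (ii). Otherwise, take an orthonormal basis $\{A_j\}_{j\in[r]}$ of $\cL_1$ and a fixed $\theta'\in(\pi/4,\theta)$ with $\cot\theta'<(1+\zeta)\cot\theta$. The block-diagonal matrices $(\cos\theta'\,e_j\sq)\oplus(\sin\theta'A_j)$ span a $\theta'$-SOD space $\cL$ with
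\[
h(\cL)=\max\{\cos\theta',\ \sin\theta'\,h(\cL_1)\}.
\]
This equals $\sin\theta'$ in case (i) and $\cos\theta'$ in case (ii). An algorithm with ratio $(1+\zeta)\cot\theta$ separates the two cases by a constant margin. That margin and the slack $\theta-\theta'$ allow the basis to be rounded to rational entries. The reduction is polynomial because $m$ is fixed.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:angle}}

\begin{proof}
We use the reflection argument of \cite{DK}. Write the two-mode unfolding of \eqref{eq:model} as $\widetilde B=B+N$. The matrix $B$ has column space $\cL_0$ and non-zero singular values $|\lambda_i|$. By Weyl's inequality, the singular values of $\widetilde B$ satisfy $\mu_r\geq(1-\tau)\lambda_{\min}>\tau\lambda_{\min}\geq\mu_{r+1}$. Hence $\LS$ is uniquely determined. It lies in $\Sym_d$ because $\nT$ is symmetric.

Let $J=2\oP-\oI$, and let $J'$ be the corresponding reflection for the top $r$ right singular vectors. Then $J\widetilde BJ'=\widetilde B$, so $\snorm{JBJ'-B}\leq2\tau\lambda_{\min}$. Multiplying on the left by $\oI-\oP_0$ gives $\snorm{(\oI-\oP_0)JB}\leq2\tau\lambda_{\min}$, and therefore $\snorm{(\oI-\oP_0)J\oP_0}\leq2\tau$.

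Let $X\in\cL_0$ be a unit principal vector for the largest angle $\Theta$. Then $\oP_0JX=\cos(2\Theta)X$, which yields $\sin2\Theta\leq2\tau<1$. The same bound holds for $B+sN$ with $s\in[0,1]$. The largest angle is continuous in $s$, vanishes at $s=0$, and never equals $\pi/4$. Thus $\Theta<\pi/4$ and $\Theta\leq\frac12\arcsin(2\tau)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tensor}}

Part (B1) follows from Proposition~\ref{prop:angle} and (A1).

\begin{proof}[Proof of (B2)]
By decreasing $\tau$, we may assume that it is a rational number in $(1/2,1)$. Take a graph on $[n]$ with $m\geq1$ edges and clique number $\omega$, and let $p=(2k^2m)^2$. Let $X=\R^n\otimes\R^p$. Let $Z$ have an orthonormal basis $z_{e,l}$ indexed by edges $e$ and $l\in[2p]$. For $e=\{i,j\}$, define a matrix on $X$ and a tensor on $Z$ by
\[
A_e=\frac{(e_ie_j^T+e_je_i^T)\otimes I_p}{\sqrt{2p}},\qquad C_e=\frac1{\sqrt{2p}}\sum_{l=1}^{2p}z_{e,l}^{\otimes(k-2)} .
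\]
Both families are orthonormal. Let $\mathcal G$ be the sum, over all edges $e$ and all pairs of modes, of the tensor that has $A_e$ on the chosen pair and $C_e$ on the other modes. This is a symmetric rational tensor on $X\oplus Z$.

Its two-mode unfolding is block diagonal, according to how many of the first two indices lie in $X$.
\begin{itemize}
\item The block with two such indices is $\sum_e\vect(A_e)\vect(C_e)^T$. It has $m$ non-zero singular values, all equal to 1.
\item The block with one such index is a sum of at most $k^2m$ terms, each of norm at most $\snorm{A_e}=(2p)^{-1/2}$. Its norm is at most $1/2$.
\item The block with none vanishes for $k=3$ and equals $\sum_e\vect(C_e)\vect(A_e)^T$ for $k=4$. For $k\geq5$, each term has norm $(2p)^{-1/2}$, so the block again has norm at most $1/2$.
\end{itemize}
Let $r=2m$ if $k=4$, and $r=m$ otherwise. Add $r$ new coordinate vectors $u_i$, and set
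\[
\nT=\frac12\sum_iu_i^{\otimes k}+\tau\mathcal G,\qquad\tE=\tau\mathcal G-\frac12\sum_iu_i^{\otimes k}.
\]
This is an instance of \eqref{eq:model} with unit weights and noise level $\tau$. The top $r$ singular values of its unfolding equal $\tau$, and the others are at most $1/2$. Hence $\LS=\Span\{A_e\}$, with the additional summand $\Span\{C_e\}$ when $k=4$.

By \eqref{eq:dual} and Theorem~\ref{thm:ms}, $h(\Span\{A_e\})^2=(1-1/\omega)/p\geq1/(2p)$. For $k=4$, the additional summand occupies a separate diagonal block and has $h^2=1/(2p)$. In all cases $h(\LS)^2=(1-1/\omega)/p$, so an estimate of inverse-polynomial accuracy determines $\omega$.
\end{proof}

\begin{proof}[Proof of (B3)]
Let $\theta=\frac12\arcsin(2\tau)$ and $c=\cos2\theta=(1-4\tau^2)^{1/2}$. We may assume $2\theta+\zeta\leq\pi/2$. Run lines 1--7 of Algorithm~\ref{alg} on $\LS$ with the parameters \eqref{eq:params} and a small $\epsilon=\epsilon(\tau,\zeta)$. Normalize the non-zero vectors of $\mathcal W$, and let $\mathcal X$ consist of those with $f(x)\geq\cos^2(\theta+\zeta)$.

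If $x\in\mathcal X$, then $x\sq$ makes an angle of at most $\theta+\zeta$ with $\LS$, and hence at most $2\theta+\zeta$ with $\cL_0$. Therefore
\[
\max_i|\ip x{u_i}|\geq\Big(\sum_i\ip x{u_i}^4\Big)^{1/2}=\fnorm{\oP_0(x\sq)}\geq\cos(2\theta+\zeta)\geq c-\zeta .
\]

For the other inequality, apply Lemma~\ref{lem:list} to each $u_i$. The total failure probability is at most $d\,4^{-d}\leq2^{-d}$. Since $g(u_i)\geq c/2$, the resulting projection $v$ satisfies
\[
0<c/2-13\epsilon\leq g(v)\leq\vnorm v^4/2 .
\]
For $\bar v=v/\vnorm v$, this gives
\[
\ip{\bar v}{u_i}=\vnorm v\geq(c-26\epsilon)^{1/4},\qquad f(\bar v)=\frac12+\frac{g(v)}{\vnorm v^4}\geq\cos^2\theta-13\epsilon .
\]
The normalization of the corresponding $w\in\mathcal W$ lies within $2\epsilon/\vnorm v$ of $\bar v$, and $f$ is 4-Lipschitz on the unit ball. For small enough $\epsilon$, this normalization belongs to $\mathcal X$ and has inner product at least $c^{1/4}-\zeta$ with $u_i$.
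\end{proof}

\section{Conclusion}

We have located the point at which nearly rank-1 matrix pursuit becomes intractable. It is the angle $\pi/4$ for spaces and the noise level $1/2$ for tensors, whereas spurious local maximizers can appear at angles of order $r^{-1/2}$. The algorithm is meant to establish this boundary, and its exponent is far too large for practical use. We do not know whether it can be derandomized, or whether the exponent can be made independent of the angle. The later, deflated iterations of the two-mode HOSVD raise a further question. A subspace of $\cL$ inherits every majorant, so Theorem~\ref{thm:quartic} still applies while its optimal value exceeds $\sin\theta$ by a fixed margin, but deflation need not preserve that margin.

\end{document}
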